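Claude

*Autonomous unpublished manuscript*

Research Article

# A Modified Proximal Point Algorithm without Common Solutions: Δ-Convergence with and without Asymptotic Regularity

The three-term proximal point algorithm of Weng, Wu, and Chao is studied in complete CAT(0) spaces without assuming a common solution. The proximal parameter and the ratio of the last two weights are fixed, and the three-term combination may be bracketed in any way or read as a barycenter. Suppose that the algorithm has stationary points and that its compact-valued nonexpansive mapping is single-valued at their proximal images. If the weights $\alpha_n$ of the current iterate satisfy $\inf\alpha_n>0$ and $\sum(1-\alpha_n)=\infty$, then the iterates Δ-converge to a stationary point for all selections. Nevertheless, an example with constant weights shows that the steps and the residuals can stay bounded away from zero, which is impossible in Hilbert spaces. If the selected points move no faster than the iterates, a last-iterate residual bound of optimal order holds for all $\alpha_n\in(0,1)$.

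## 1. Introduction

A decision often has to meet several requirements, and it is rarely known beforehand whether they are compatible. An algorithm designed to meet all of them is therefore likely to be run on problems that have no solution. It is useful to know whether it then settles on a compromise.

A geodesic metric space is a CAT(0) space if its triangles are no thicker than their Euclidean comparison triangles; see [1, 2]. Let $D$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$, and let $f:D\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. Its resolvent is

$$J_\lambda x=\operatorname*{argmin}_{y\in D}\Big[f(y)+\frac1{2\lambda}d^2(y,x)\Big],\qquad\lambda>0.\tag{1}$$

In 2013, Bačák [3] proved Δ-convergence of the proximal point algorithm in this setting. In 2017, Suantai and Phuengrattana [4] combined it with a nonexpansive mapping $T$ and a multivalued nonexpansive mapping $S$. In 2021, Weng, Wu, and Chao [5] proposed the scheme

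$$w_n=J_{\lambda_n}x_n,\qquad p_n\in Sw_n,\qquad x_{n+1}=\alpha_nx_n\oplus\beta_np_n\oplus\gamma_nTp_n.\tag{2}$$

They assume that $\Omega=F(T)\cap F(S)\cap\operatorname{argmin}f$ is nonempty and that $Sp=\{p\}$ on $\Omega$. Their argument first shows that the residuals vanish (asymptotic regularity) and then deduces Δ-convergence.

We ask what (2) does when $\Omega$ is empty. The possible limits then depend on the parameters (Remark 1), so we fix $\lambda>0$ and $\theta\in(0,1)$ and take

$$\lambda_n=\lambda,\qquad\alpha_n\in(0,1),\qquad\beta_n=(1-\theta)(1-\alpha_n),\qquad\gamma_n=\theta(1-\alpha_n).\tag{3}$$

Put

$$Nx=\{(1-\theta)p\oplus\theta Tp:\ p\in SJ_\lambda x\},\qquad E=F(N).\tag{4}$$

We call the elements of $E$ *stationary points*. For instance, if $f=0$ and $S,T$ are the projections onto two disjoint closed convex sets, then $E$ contains $(1-\theta)a\oplus\theta b$ for each pair $(a,b)$ of nearest points of these sets.

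In a Hilbert space, (2) is Mann's iteration for $N$. In a CAT(0) space, convex combinations are not associative. With the usual left-to-right reading [6], the iterate $x_{n+1}$ need not lie on a segment from $x_n$ to $Nx_n$. Hence the theory of Mann's iteration does not apply. That theory includes Groetsch's condition $\sum\alpha_n(1-\alpha_n)=\infty$ [7], the residual bound of Cominetti, Soto, and Vaisman [8], and its CAT(0) version by Foglia and Colao [9].

The closest results without common fixed points concern Picard iterations. Ariza-Ruiz, López-Acedo, and Nicolae [10] and Sipoş [11] proved asymptotic regularity and Δ-convergence for compositions and convex combinations, respectively, of two single-valued firmly nonexpansive mappings, provided that the combined mapping has a fixed point. The general rates in [11, 12] are exponential in the inverse of the accuracy. Lytchak and Petrunin [13] showed that a composition of three projections need not be asymptotically regular.

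This article gives three results on (2)–(3), which appear to be new.

(i) If $Nz=\{z\}$ for some $z$ and $d(p_{n+1},p_n)\le d(x_{n+1},x_n)$ for all $n$, then the Hilbert space residual bound holds up to an absolute constant (Theorem 1).

(ii) If $E\ne\emptyset$, $SJ_\lambda$ is single-valued on $E$, $\inf\alpha_n>0$, and $\sum(1-\alpha_n)=\infty$, then Δ-convergence holds for arbitrary selections $p_n$ (Theorem 2).

(iii) Under the hypotheses of (ii), asymptotic regularity can fail along every subsequence (Theorem 3).

By (iii), the usual method cannot prove (ii). We show instead that the iterates become approximate fixed points after they are contracted toward a stationary point.

## 2. Preliminaries

For $t\in[0,1]$, the following inequalities hold in $X$ (see [1, 2]):

$$d^2((1-t)x\oplus ty,v)\le(1-t)d^2(x,v)+td^2(y,v)-t(1-t)d^2(x,y),\tag{5}$$

$$d((1-t)x\oplus ty,(1-t)x'\oplus ty')\le(1-t)d(x,x')+td(y,y').\tag{6}$$

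Applying (5) in both arguments of $d^2((1-t)v\oplus tv',(1-s)a\oplus sb)\ge0$ gives the well-known inequality

$$\begin{aligned}t(1-t)d^2(v,v')+s(1-s)d^2(a,b)\le{}&(1-t)\big[(1-s)d^2(v,a)+sd^2(v,b)\big]\\&+t\big[(1-s)d^2(v',a)+sd^2(v',b)\big].\end{aligned}\tag{7}$$

It also follows from (5) that, if $d(v,z)\le t\rho$ and $d(v,x)\le(1-t)\rho$, then

$$d^2(v,(1-t)z\oplus tx)\le t(1-t)\big(\rho^2-d^2(x,z)\big)\le\rho^2-d^2(x,z).\tag{8}$$

**Definition 1.** A mapping $S$ from $D$ to its nonempty compact subsets is *nonexpansive* if $H(Sx,Sy)\le d(x,y)$, where $H$ is the Hausdorff distance. We write $F(S)=\{x:x\in Sx\}$. Single-valued mappings are a special case.

**Definition 2.** An *asymptotic center* of a bounded sequence $\{x_n\}$ is a minimizer of $v\mapsto\limsup_n d(x_n,v)$. The sequence *Δ-converges* to $z$ if $z$ is the asymptotic center of each of its subsequences.

**Definition 3.** Let $\alpha\in(0,1)$, $\mu=1-\alpha$, $\beta=(1-\theta)\mu$, and $\gamma=\theta\mu$. A *reading* $M(x,a,b)$ of $\alpha x\oplus\beta a\oplus\gamma b$ is one of the following:

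- (R1) $(1-\gamma)\big(\frac{\alpha}{1-\gamma}x\oplus\frac{\beta}{1-\gamma}a\big)\oplus\gamma b$;
- (R2) $(1-\beta)\big(\frac{\alpha}{1-\beta}x\oplus\frac{\gamma}{1-\beta}b\big)\oplus\beta a$;
- (R3) $\alpha x\oplus\mu\big((1-\theta)a\oplus\theta b\big)$;
- (R4) the barycenter, that is, the minimizer on $D$ of $\alpha d^2(\cdot,x)+\beta d^2(\cdot,a)+\gamma d^2(\cdot,b)$.

Reading (R1) is the left-to-right one. Reading (R3) gives the classical Mann iteration and is included for comparison.

**Definition 4.** Let $y=(1-\theta)a\oplus\theta b$. For (R1), (R2), and (R4), put

$$G(v;a,b)=\big[(1-\theta)d^2(v,a)+\theta d^2(v,b)-\theta(1-\theta)d^2(a,b)\big]^{1/2}.\tag{9}$$

For (R3), put $G(v;a,b)=d(v,y)$. In all cases $G(y;a,b)=0$ and, by (5), $G(v;a,b)\ge d(v,y)$.

**Lemma 1** (see [2, 14]). *A bounded sequence in $D$ has a unique asymptotic center, which lies in $D$, and has a Δ-convergent subsequence.*

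**Lemma 2** (see [2]). *The resolvent $J_\lambda$ is nonexpansive and $F(J_\lambda)=\operatorname{argmin}f$. For $v\in\operatorname{argmin}f$, one has $d^2(J_\lambda x,v)+d^2(J_\lambda x,x)\le d^2(x,v)$.*

**Lemma 3** (see [15]). *Let $\psi$ be a continuous function on a nonempty closed convex subset of $X$ such that*
$$\psi((1-t)x\oplus ty)\le(1-t)\psi(x)+t\psi(y)-t(1-t)d^2(x,y).$$
*Then $\psi$ has a unique minimizer $u$, and $\psi(u)+d^2(u,v)\le\psi(v)$ for all $v$. Moreover, the barycenters of points $a_i$ and of points $a_i'$, with the same weights $t_i$, are at distance at most $\sum t_id(a_i,a_i')$.*

The next three lemmas are the tools of this article.

**Lemma 4.** *If $d(a,a')\le\delta$ and $d(b,b')\le\delta$, then $G(v;a',b')\le G(v;a,b)+\delta$.*

*Proof.* For (R3), use (6). Otherwise, let $t\in(0,1)$ and apply (7) with $v'=a'$ and $s=(1-t)\theta$. Division by $t(1-t)$ gives
$$d^2(v,a')\le\theta d^2(a',b)+\frac{1-s}{t}\big[d^2(v,a)-\theta d^2(a,b)\big]+\frac std^2(v,b)+\Big(\frac1{1-t}-\theta\Big)d^2(a,a').$$
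A second inequality follows by exchanging $(a,a',\theta)$ and $(b,b',1-\theta)$. Multiply the first by $1-\theta$ and the second by $\theta$, and add them:
$$\begin{aligned}(1-\theta)d^2(v,a')+\theta d^2(v,b')\le{}&\frac{G^2(v;a,b)}t+\frac{\delta^2}{1-t}\\&+\theta(1-\theta)\big[d^2(a',b)+d^2(b',a)-d^2(a,b)-d^2(a,a')-d^2(b,b')\big].\end{aligned}$$
By (7) with both parameters equal to $1/2$, the last bracket is at most $d^2(a',b')$. Hence
$$G^2(v;a',b')\le\frac{G^2(v;a,b)}{t}+\frac{\delta^2}{1-t}.$$
Take the infimum over $t$. □

**Lemma 5.** *Every reading has the following properties, where $y=(1-\theta)a\oplus\theta b$ and $u=M(x,a,b)$:*

(i) $d(u,M(x',a',b'))\le\alpha d(x,x')+\beta d(a,a')+\gamma d(b,b')$;

(ii) $M(y,a,b)=y$;

(iii) *for every $v\in D$,*
$$d^2(u,v)+\frac\mu\alpha G^2(u;a,b)\le\alpha d^2(x,v)+\mu G^2(v;a,b).\tag{10}$$

*Proof.* Write $G(v)=G(v;a,b)$. Property (i) follows from (6) and Lemma 3. For (R1)–(R3), property (ii) is a computation in the interval $[a,b]$. For (R4), it follows from $G(y)=0$ and the identity
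$$\beta d^2(v,a)+\gamma d^2(v,b)=\mu G^2(v)+\frac{\beta\gamma}\mu d^2(a,b).\tag{11}$$

We prove (iii) for (R1); the case (R2) is symmetric. Let $m$ be the inner combination, so that $u=(1-\gamma)m\oplus\gamma b$. By (5),
$$d^2(u,v)\le(1-\gamma)d^2(m,v)+\gamma d^2(b,v)-\frac\gamma{1-\gamma}d^2(u,b),$$
$$(1-\gamma)d^2(m,v)\le\alpha d^2(x,v)+\beta d^2(a,v)-\frac\beta\alpha(1-\gamma)d^2(m,a).$$
The first inequality with $v=a$ gives
$$(1-\gamma)d^2(m,a)\ge d^2(u,a)-\gamma d^2(a,b)+\frac\gamma{1-\gamma}d^2(u,b).$$
Combining the three inequalities, we obtain
$$d^2(u,v)+\frac1\alpha\big[\beta d^2(u,a)+\gamma d^2(u,b)-\beta\gamma d^2(a,b)\big]\le\alpha d^2(x,v)+\beta d^2(a,v)+\gamma d^2(b,v).$$
After (11) is substituted on both sides, the terms in $d^2(a,b)$ cancel, and (10) remains.

For (R3), inequality (10) is (5). For (R4), Lemma 3 and (11) give
$$d^2(u,v)+\alpha d^2(u,x)+\mu G^2(u)\le\alpha d^2(x,v)+\mu G^2(v).\tag{12}$$
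Taking $v=y$ and using $d(x,y)\le d(x,u)+d(u,y)$, we get
$$\mu G^2(u)\le2\alpha\,d(x,u)d(u,y)-\mu d^2(u,y)\le\frac{\alpha^2}{\mu}d^2(x,u).$$
Thus $\alpha d^2(u,x)\ge(\mu^2/\alpha)G^2(u)$, and (12) implies (10). □

**Lemma 6.** *Let $N$ be a compact-valued nonexpansive mapping on $D$ with $E=F(N)\ne\emptyset$ and $Nz=\{z\}$ for all $z\in E$. Let $\{x_n\}\subset D$ and $\kappa\in(0,1]$. Suppose that, for each $z\in E$, the sequence $d(x_n,z)$ converges and the points $c_n=(1-\kappa)z\oplus\kappa x_n$ satisfy $\operatorname{dist}(c_n,Nc_n)\to0$. Then $\{x_n\}$ Δ-converges to a point of $E$.*

*Proof.* The set $E$ is closed. If $v$ lies between $z,z'\in E$, then every $v'\in Nv$ satisfies $d(v',z)\le d(v,z)$ and $d(v',z')\le d(v,z')$, so $v'=v$. Hence $E$ is convex.

Put $\ell(v)=\lim d(x_n,v)$ for $v\in E$. By (5) and Lemma 3, $\ell^2$ has a minimizer $z\in E$. Define $c_n$ with this $z$. It suffices to show that $\limsup_jd(x_{n_j},v)\ge\ell(z)$ for every subsequence and every $v\in X$. Passing to a further subsequence, we may assume that $c_{n_j}$ Δ-converges to some $c\in D$.

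The standard demiclosedness argument gives $c\in E$. Indeed, there are $k_j\in Nc$ with $d(c_{n_j},k_j)\le d(c_{n_j},c)+o(1)$. A subsequence of $\{k_j\}$ converges in $Nc$, and its limit equals $c$ by the uniqueness of asymptotic centers.

Now the definition of the asymptotic center and (6) give
$$\begin{aligned}\ell(z)\le\ell(c)&\le(1-\kappa)\ell(z)+\limsup_jd(c_{n_j},c)\\&\le(1-\kappa)\ell(z)+\limsup_jd(c_{n_j},(1-\kappa)z\oplus\kappa v)\\&\le(1-\kappa)\ell(z)+\kappa\limsup_jd(x_{n_j},v).\end{aligned}$$
This is the required inequality. □

## 3. Main Results

Throughout this section, $T:D\to D$ is nonexpansive and $S$ is nonexpansive with nonempty compact values in $D$. One of the readings (R1)–(R4) is fixed, and $M_n$ denotes it with $\alpha=\alpha_n$. Thus (2)–(3) becomes
$$x_1\in D,\qquad p_n\in SJ_\lambda x_n,\qquad x_{n+1}=M_n(x_n,p_n,Tp_n).\tag{13}$$

The mapping $N$ in (4) is compact-valued and nonexpansive. By Lemma 5(i) and (ii), $E$ is exactly the set of points at which (13) can remain. We use the notation
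$$\mu_n=1-\alpha_n,\qquad\tau_n=\alpha_n\mu_n,\qquad s_n=\tau_1+\dots+\tau_n,$$
$$y_n=(1-\theta)p_n\oplus\theta Tp_n\in Nx_n,\qquad d_n=d(x_n,x_{n+1}),\qquad e_n=G(x_{n+1};p_n,Tp_n).$$

**Theorem 1.** *Let $\{x_n\}$ be generated by (13). Suppose that $Nz=\{z\}$ for some $z\in D$, and put $R=d(x_1,z)$. Then:*

(i) *for all $n$,*
$$d^2(x_{n+1},z)+\frac{\mu_n}{\alpha_n}e_n^2\le d^2(x_n,z).\tag{14}$$

*Suppose in addition that*
$$d(p_{n+1},p_n)\le d(x_{n+1},x_n)\quad\text{for all }n.\tag{15}$$
*Then the following statements also hold:*

(ii) $\sum_n\tau_nd^2(x_{n+1},y_{n+1})\le21R^2$;

(iii) *for all $n$,*
$$\operatorname{dist}(x_{n+1},Nx_{n+1})\le d(x_{n+1},y_{n+1})\le\frac{5R}{\sqrt{s_n}},$$
*and $d(x_{n+1},y_{n+1})=o(s_n^{-1/2})$ if $s_n\to\infty$;*

(iv) *if $s_n\to\infty$ and $Nv=\{v\}$ for all $v\in E$, then $\{x_n\}$ Δ-converges to a point of $E$.*

Condition (15) is a selection rule of Nadler's type [16]. It holds whenever $p_{n+1}$ is a point of $SJ_\lambda x_{n+1}$ nearest to $p_n$, and so it is automatic for single-valued $S$.

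*Proof.* (i) Choose $q\in SJ_\lambda z$ with $d(q,p_n)\le d(x_n,z)$. Since $Nz=\{z\}$, we have $G(z;q,Tq)=0$. Lemma 4 gives $G(z;p_n,Tp_n)\le d(x_n,z)$. Now apply (10) with $v=z$.

(ii) Put $g_n=G(x_n;p_n,Tp_n)$ and $\varepsilon_n=d^2(x_n,z)-d^2(x_{n+1},z)$, so that $\sum\varepsilon_n\le R^2$. Inequality (10) with $v=x_n$ gives
$$\frac{d_n^2}{\mu_n}+\frac{e_n^2}{\alpha_n}\le g_n^2.$$
Lemma 4 and (15) give $g_{n+1}\le e_n+d_n$. Consequently,
$$g_n^2-g_{n+1}^2\ge\frac{d_n^2}{\mu_n}+\frac{e_n^2}{\alpha_n}-(d_n+e_n)^2=\frac{(\alpha_nd_n-\mu_ne_n)^2}{\tau_n}.\tag{16}$$
In particular, $\{g_n\}$ is nonincreasing. Next,
$$\alpha_ng_{n+1}\le\alpha_n(e_n+d_n)=e_n+(\alpha_nd_n-\mu_ne_n).$$
Multiplying by $\sqrt{\mu_n/\alpha_n}$ and using (14) and (16), we obtain
$$\sqrt{\tau_n}\,g_{n+1}\le\sqrt{\varepsilon_n}+\mu_n\sqrt{g_n^2-g_{n+1}^2}.$$
Minkowski's inequality therefore yields, for each $k$,
$$\sum_{n\ge k}\tau_ng_{n+1}^2\le(R+g_k)^2.\tag{17}$$

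It remains to remove the dependence on $g_k$. Put $\bar g_n=\min\{g_n,2R\}$. Since $d(y_n,z)\le d(x_n,z)\le R$, we have $d(x_n,y_n)\le\bar g_n$. Split $\sum\tau_n\bar g_{n+1}^2$ into three parts.

- If $g_{n+1}>3R$, then $e_n>R$, because $d_n\le2R$. Hence $\tau_n\bar g_{n+1}^2\le4(\mu_n/\alpha_n)e_n^2\le4\varepsilon_n$. These indices contribute at most $4R^2$.
- At most one index satisfies $g_n>3R\ge g_{n+1}$. It contributes at most $R^2$, since $\tau_n\le1/4$.
- The indices with $g_n\le3R$, if any, form a tail. By (17), they contribute at most $16R^2$.

Thus $\sum\tau_n\bar g_{n+1}^2\le21R^2$, which proves (ii).

(iii) The sequence $\{\bar g_n\}$ is nonincreasing, so $s_n\bar g_{n+1}^2\le21R^2$. For $n>k$, we also have
$$(s_n-s_k)\bar g_{n+1}^2\le\sum_{j>k}\tau_j\bar g_{j+1}^2.$$
If $s_n\to\infty$, letting first $n$ and then $k$ tend to infinity gives $s_n\bar g_{n+1}^2\to0$.

(iv) By (i) and (iii), Lemma 6 applies with $\kappa=1$. □

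We now remove the selection rule (15).

**Theorem 2.** *Suppose that $E\ne\emptyset$ and that $SJ_\lambda z$ is a singleton for each $z\in E$. Let $\inf\alpha_n>0$ and $\sum(1-\alpha_n)=\infty$. Then, for arbitrary selections $p_n$, the sequence generated by (13) Δ-converges to a point of $E$.*

*Proof.* Fix $z\in E$ and write $SJ_\lambda z=\{q\}$. Then $Nz=\{z\}$, and $R_n=d(x_n,z)$ is nonincreasing by (14). Moreover, $d(p_n,q)$, $d(Tp_n,Tq)$, and $d(y_n,z)$ are at most $R_n$.

Write $x^{[t]}=(1-t)z\oplus tx$. By (6), the mapping $x\mapsto x^{[t]}$ is nonexpansive. Put $\kappa=\inf\alpha_n$ and $c_n=x_n^{[\kappa]}$. By Lemma 6, it suffices to prove that $\operatorname{dist}(c_n,Nc_n)\to0$.

*Step 1: reduction to indices with small $e_n$.* The sequences $\{x_n\}$, $\{p_n\}$, and $\{Tp_n\}$ are bounded, and $x_n=M_n(x_n,x_n,x_n)$. By Lemma 5(i), $d_n\le L\mu_n$ for some constant $L$.

Fix $\eta>0$. Call $n$ *good* if $e_n\le\eta$ and *bad* otherwise. By (14), $\sum\mu_ne_n^2<\infty$. Hence both $\mu_n$ and $d_n$ are summable over the bad indices, and there are infinitely many good indices.

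Below, $k<n$ are consecutive good indices, and $o(1)$ refers to $n\to\infty$ with $\eta$ fixed. All indices strictly between $k$ and $n$ are bad, and $d(x_{k+1},y_k)\le e_k$. Therefore
$$\max_{k<j\le n}d(x_j,x_n)=o(1),\qquad d(x_n,y_k)\le\eta+o(1).\tag{18}$$
For $j\in\{k,n\}$, we have $R_{j+1}-\eta\le d(y_j,z)\le R_j$. With $\omega=\sqrt{2R_1\eta}$, this gives
$$\big(R_j^2-d^2(y_j,z)\big)^{1/2}\le\omega+o(1).\tag{19}$$

*Step 2: the contracted steps are small.* Define $\Phi v=M_n(v,q,Tq)$. By Lemma 5, $\Phi$ is $\alpha_n$-Lipschitz and fixes $z$. Also,
$$d(\Phi x_n,z)\le\alpha_nR_n,\qquad d(\Phi x_n,x_{n+1})\le\mu_nR_n.$$
By (8),
$$d\big(\Phi x_n,x_{n+1}^{[\alpha_n]}\big)\le(R_n^2-R_{n+1}^2)^{1/2}=o(1).\tag{20}$$
Since $\theta$ is the same at steps $k$ and $n$, Lemma 5(ii) gives $y_k=M_n(y_k,p_k,Tp_k)$. Hence
$$d(\Phi y_k,z)\le\alpha_nR_k,\qquad d(\Phi y_k,y_k)\le\mu_nR_k.$$
By (8) and (19),
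$$d\big(\Phi y_k,y_k^{[\alpha_n]}\big)\le\omega+o(1).\tag{21}$$
Apply the triangle inequality along the chain
$$x_n^{[\alpha_n]},\quad y_k^{[\alpha_n]},\quad\Phi y_k,\quad\Phi x_n,\quad x_{n+1}^{[\alpha_n]}.$$
Using (18), (20), (21), and $\kappa\le\alpha_n$, we find
$$d(c_n,c_{n+1})\le d\big(x_n^{[\alpha_n]},x_{n+1}^{[\alpha_n]}\big)\le2\eta+\omega+o(1).\tag{22}$$

*Step 3: the contracted residuals are small.* Since $y_n\in Nx_n$, there is $v\in Nc_n$ with
$$d(v,y_n)\le d(c_n,x_n)=(1-\kappa)R_n.$$
Since $Nz=\{z\}$, we also have $d(v,z)\le\kappa R_n$. By (8) and (19), $d(v,y_n^{[\kappa]})\le\omega+o(1)$. Moreover, $d(y_n^{[\kappa]},c_{n+1})\le e_n\le\eta$. Together with (22), these estimates give
$$\operatorname{dist}(c_n,Nc_n)\le3\eta+2\omega+o(1)$$
along the good indices.

The function $x\mapsto\operatorname{dist}(x^{[\kappa]},Nx^{[\kappa]})$ is 2-Lipschitz. By (18), the same bound therefore holds along all indices. Letting $\eta\to0$ finishes the proof. □

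The contraction toward $z$ in this proof cannot be avoided.

**Theorem 3.** *There are a complete CAT(0) space $X=D$, a nonexpansive mapping $T$, and a nonexpansive mapping $S$ with compact convex values that have the following properties for $f=0$, $\alpha_n=\beta_n=\gamma_n=1/3$, and reading (R1):*

(i) *$E$ consists of one point $z$, and $Sz$ is a singleton;*

(ii) *some sequence generated by (13) satisfies, for every $n$,*
$$d(x_n,x_{n+1})\ge\frac95,\qquad\operatorname{dist}(x_n,Nx_n)\ge\frac45.$$

*By Theorem 2, this sequence nevertheless Δ-converges to $z$.*

The proof is given in Section 4.

**Remark 1.**

(i) Suppose, as in [5], that $\Omega\ne\emptyset$ and $Sv=\{v\}$ on $\Omega$. Then $E=\Omega$. Clearly $\Omega\subset E$. Conversely, let $v\in\Omega$ and let $z=(1-\theta)q\oplus\theta Tq$ with $q\in SJ_\lambda z$. By (5) and Lemma 2,
$$d^2(z,v)\le d^2(z,v)-d^2(z,J_\lambda z)-\theta(1-\theta)d^2(q,Tq),$$
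so $J_\lambda z=z=q=Tq$. Thus, for parameters of the form (3), Theorem 2 contains [5, Theorem 2].

(ii) In [5], $\lambda_n$ and $\gamma_n/\beta_n$ may vary. Without common solutions, they cannot vary freely. On $\mathbb R$, take $f(x)=x^2/2$, $Sx=\{x\}$, and $T\equiv1$. Then $N$ is a contraction with fixed point $\theta(1+\lambda)/(\lambda+\theta)$. Switching $\lambda$ or $\theta$ between two values on sufficiently long blocks prevents convergence.

**Corollary 1.** *Let $S$ be single-valued and let $\sum\alpha_n(1-\alpha_n)=\infty$. If $E=\emptyset$, then the sequence (13) is unbounded. Otherwise, it Δ-converges to a point of $E$, and*
$$d(x_{n+1},Nx_{n+1})\le\frac{5\operatorname{dist}(x_1,E)}{\sqrt{s_n}}.$$

*Proof.* By Theorem 1, we need only show that boundedness implies $E\ne\emptyset$. For $v\in D$, Lemma 4 gives $G(Nv;p_n,Tp_n)\le d(x_n,v)$. Hence, by (10),
$$\mu_n\big[d^2(x_n,Nv)-d^2(x_n,v)\big]\le d^2(x_n,Nv)-d^2(x_{n+1},Nv).$$
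Since $\sum\mu_n=\infty$, the function
$$\psi(v)=\limsup_n\frac{\sum_{k\le n}\mu_kd^2(x_k,v)}{\sum_{k\le n}\mu_k}$$
satisfies $\psi(Nv)\le\psi(v)$. By (5) and Lemma 3, it has a unique minimizer on $D$, which is then fixed by $N$. □

**Remark 2.** The classical rotation example shows that the order of the bound and the condition $s_n\to\infty$ are optimal. On $\mathbb R^2$, let $f=0$ and $T=I$, and let $S$ be a rotation with $\|Sx-x\|^2=c\|x\|^2$, where $0<c\le4$. Then $E=\{0\}$ and
$$\|x_{n+1}-Nx_{n+1}\|^2=cR^2\prod_{k\le n}(1-c\tau_k)\ge c(1-cs_n)R^2.$$
If $s_n\ge1/8$, the choice $c=1/(2s_n)$ gives a residual of at least $R/(2\sqrt{s_n})$. If $\sup s_n<\infty$ and $R>0$, a small $c$ prevents convergence to $0$.

## 4. Numerical Examples

Both examples use $D=X$, $f=0$, and $\alpha_n=\beta_n=\gamma_n=1/3$. Thus $J_\lambda=I$ and $\theta=1/2$.

**Example 1 (proof of Theorem 3).** We use a slowly turning orbit, an idea familiar from Hundal's example [17], and make it change sheets in a branched space.

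*The space.* Let $Y$ be the product of $\mathbb R$ and the Euclidean cone over $[0,\infty)$. Its points are $(h,r,\varphi)$, where $h\in\mathbb R$, $r,\varphi\ge0$, and $\varphi$ is ignored when $r=0$. Its metric is given by
$$d^2=(h-h')^2+(r-r')^2+2rr'\big(1-\cos\min\{|\varphi-\varphi'|,\pi\}\big).\tag{23}$$
This is a complete CAT(0) space [1, II.3.14], and its wedges of angle less than $\pi$ are convex and Euclidean. The coordinate $h$ is affine, $r$ is convex, and both are 1-Lipschitz. Hence
$$C=\{r\le\min(8+h/10,\ 20-h/2)\}$$
is closed and convex.

Let $X$ consist of two copies $Y_+$ and $Y_-$ of $Y$ glued along $C$. By the gluing theorem [1, II.11.1], $X$ is a complete CAT(0) space in which both sheets are convex. Write $[y]_\pm$ for the copies of $y\in Y$, and $\bar x\in Y$ for the point underlying $x\in X$. We have
$$d([y]_+,[y']_-)=\inf_{k\in C}\big(d(y,k)+d(k,y')\big).$$
So a mapping on $X$ is nonexpansive whenever it is nonexpansive on each sheet.

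*The mappings.* On $Y$, define
$$A(h,r,\varphi)=\big(40,\ r,\ \varphi+\tfrac15e^{-\varphi}\big),\qquad B(h,r,\varphi)=\big(-40,\ \min\{r,\max(h-30,0)\},\ \varphi\big).$$
Both mappings are nonexpansive by (23). A point of $C$ has $h\le34$ or $r\le3$. Its image under $B$ therefore has $r\le4$, and so $B(C)\subset C$. Consequently,
$$T[y]_\pm=[By]_\pm$$
defines a nonexpansive mapping on $X$.

Let $P_C$ be the metric projection of $Y$ onto $C$. Define nonexpansive mappings $\pi_\pm:X\to Y$ by $\pi_\pm[y]_\pm=y$ and $\pi_\pm[y]_\mp=P_Cy$. Let
$$Sx=\text{the geodesic segment from }[A\pi_+x]_-\text{ to }[A\pi_-x]_+.$$
The values of $S$ are compact and convex, and $S$ is nonexpansive by (6).

*The stationary points.* The points $z=(0,0,\cdot)$ and $q=(40,0,\cdot)$ lie in $C$. We have $Sz=\{q\}$ and $z=\frac12q\oplus\frac12Tq$, so $z\in E$.

Let $v=\frac12p\oplus\frac12Tp$ with $p\in Sv$. Then $d(v,z)\le d(p,q)$ by (6). The distances from $q$ to the endpoints of $Sv$ are
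$$r(\pi_\pm v)\le d(\pi_\pm v,z)\le d(v,z),$$
and the last inequality is strict unless $\pi_\pm v=\bar v$. By (5), $p$ must be an endpoint, with $\bar p=A\bar v$ and $r(\bar v)=d(v,z)$.

The points $p$ and $Tp$ lie in one half-plane $\{\varphi=\text{const}\}$ of one sheet, and so does their midpoint $v$. Since $A$ strictly increases $\varphi$, this forces $r(\bar v)=0$. Hence $v=z$, which proves (i).

*The orbit.* Start at $x_1=[(0,10,0)]_+$. Suppose that $x_n=[(0,r_n,\varphi_n)]_\sigma$ with $0<r_n\le10$, and select $p_n=[A\bar x_n]_{-\sigma}$.

The midpoint $m$ of $\bar x_n$ and $A\bar x_n$ has $h=20$ and $r\le10$, so it lies in $C$. It is therefore also the midpoint of $x_n$ and $p_n$ in $X$. Hence $x_{n+1}=\frac23m\oplus\frac13Tp_n$ lies in $Y_{-\sigma}$. A computation in a Euclidean wedge gives $h(\bar x_{n+1})=0$ and
$$r_{n+1}e^{i(\varphi_{n+1}-\varphi_n)}=r_n\Big(\frac13+\frac23e^{i\delta_n}\Big),\qquad\delta_n=\frac15e^{-\varphi_n}.\tag{24}$$
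It follows that
$$\big(1-\tfrac29\delta_n^2\big)r_n^2\le r_{n+1}^2\le r_n^2,\qquad\varphi_{n+1}\ge\varphi_n+\delta_n/2.$$
Therefore $\delta_{n+1}\le\delta_ne^{-\delta_n/2}\le\delta_n-\delta_n^2/4$, and $\sum\delta_n^2\le4/5$. Thus
$$r_n^2\ge100\Big(1-\frac8{45}\Big)>81\quad\text{for all }n.$$

Table 1: The first iterates from (24), rounded to three decimals.

| $n$ | Sheet | $r_n$ | $\varphi_n$ |
|---|---|---|---|
| 1 | $+$ | 10.000 | 0.000 |
| 2 | $-$ | 9.956 | 0.133 |
| 3 | $+$ | 9.922 | 0.250 |
| 4 | $-$ | 9.895 | 0.354 |
| 5 | $+$ | 9.873 | 0.448 |

*The lower bounds.* A point of $C$ within distance 1 of $x_n$ has $h\le1$ and hence $r\le8.1$. So $\operatorname{dist}(x_n,C)\ge0.9$. Since consecutive iterates lie in different sheets, $d(x_n,x_{n+1})\ge1.8$.

Finally, let $x_n\in Y_\sigma$, $p\in Sx_n$, and $y=\frac12p\oplus\frac12Tp$. If $p\in Y_{-\sigma}$, then $y\in Y_{-\sigma}$ and $d(x_n,y)\ge0.9$.

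Otherwise, $p$ lies between a point $k\in C\cap Sx_n$ and the endpoint $p'=[AP_C\bar x_n]_\sigma$. Since $(0,8,\varphi_n)\in C$, we have $d(\bar x_n,P_C\bar x_n)\le2$. Hence $h(P_C\bar x_n)\le2$ and $r(p')\le8.2$.

The segment $Sx_n$ has length at most $d(p_n,q)+d(q,p')\le20$, and both of its endpoints have $h=40$. So $h(k)\ge30$, and therefore $r(k)\le5$. By the convexity of $r$ on $Y_\sigma$ and the inequality $r(Tp)\le r(p)$, we get $r(y)\le8.2$. Thus $d(x_n,y)\ge0.8$, which proves (ii). □

**Example 2.** Let $X$ consist of three rays $\ell_0,\ell_+,\ell_-$, parametrized by arc length and glued at their origin $o$. Put $h_\pm(x)=d(x,o)$ on $\ell_\pm$ and $h_\pm(x)=0$ elsewhere. The mappings
$$Sx=\{\ell_+(4+h_-(x)),\ \ell_-(4+h_+(x))\},\qquad Tx=\ell_0\big(\max\{8-d(x,o),0\}\big)$$
are nonexpansive. For $p=\ell_\pm(4+h)$ with $h\ge0$, the midpoint of $p$ and $Tp$ is $\ell_\pm(\min\{h,2+h/2\})$. Hence $E=\{o\}$ and $No=\{o\}$, although $So$ has two points.

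Use reading (R2). At $x_n=\ell_\pm(1)$, select $p_n=\ell_\mp(5)$. Then $Tp_n=\ell_0(3)$, the midpoint of $x_n$ and $Tp_n$ is $\ell_0(1)$, and $x_{n+1}=\ell_\mp(1)$. The sequence has period two and does not Δ-converge.

**Remark 3.**

(i) For reading (R3) with constant weights, (14) gives $\sum d^2(x_n,y_n)<\infty$ for all selections. By Lemma 6, neither example can occur for this reading, or in a Hilbert space, where all four readings agree.

(ii) Example 1 shows that the selection rule (15) cannot be dropped from Theorem 1(ii) and (iii), even when $S$ has compact convex values.

(iii) Example 2 shows that, for compact-valued $S$, the singleton hypothesis of Theorem 2 cannot be weakened to the condition $Nz=\{z\}$ on $E$.
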